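# Local LP Relaxations and an Approximation Scheme for the Planar Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give an approximation scheme for the Asymmetric Traveling Salesman Problem on planar digraphs with arbitrary nonnegative costs. For every fixed $\varepsilon>0$, a randomized algorithm finds, in expected polynomial time, a closed walk through a prescribed set of vertices whose cost is at most $1+\varepsilon$ times the optimum. To our knowledge, only constant factors were previously known. The algorithm tightens the subtour-elimination relaxation by local cuts. A fractional solution induces a metric on the faces of the graph. We prove that if it dominates a convex combination of tours on every ball of radius $\mathrm{poly}(1/\varepsilon)$, then it can be rounded with a loss of $1+\varepsilon$. We also show that, up to a small perturbation, this condition can be separated by dynamic programming.

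## 1 Introduction

Most lower bounds for the Traveling Salesman Problem (TSP) start from the subtour-elimination relaxation. Carr and Lancia [6] study when an exponential-size relaxation of this kind can be replaced by a compact one. They point to dynamic programming as a general source of separation algorithms, and they close by asking for a tightening of their path formulation that improves on the subtour bound. Behind this lies a broader question: how close to the optimum can an efficiently computable LP bound come?

We answer this question for the asymmetric problem (ATSP) on planar digraphs, the usual model of a road network with one-way streets. The subtour bound is not sufficient here, since the instances of Charikar, Goemans and Karloff [8], whose integrality gap tends to 2, are planar. We show that local cuts bring the bound within any fixed $\varepsilon$ of the optimum, and that a tour of matching quality can be found.

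For *symmetric* costs on planar graphs, approximation schemes are due to Arora, Grigni, Karger, Klein and Woloszyn [3] and to Klein [16]. They extend to subsets of the vertices [17] and to minor-free graphs [20]. These schemes use a light spanner, and they use the fact that a cheap set of edges can be contracted at little cost. Neither tool is available for directed costs. For planar ATSP, Oveis Gharan and Saberi [23] obtained a constant factor, and Marx, Salmasi and Sidiropoulos [22] extended this to nearly embeddable graphs. Constant factors for all digraphs were later found by Svensson, Tarnawski and Végh [25] and by Traub and Vygen [26]. Since general ATSP has no approximation scheme unless P = NP [14], a scheme has to make use of planarity.

In our approach the fractional solution takes the place of the spanner. It defines a metric on the faces, and we ask that it look like a mixture of tours on every ball of constant radius. The inequalities enforcing this are local cuts in the spirit of Applegate, Bixby, Chvátal and Cook [2].

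The main difficulty is in the rounding. Tours chosen independently on neighboring balls carry different amounts of flow, and in a digraph the discrepancy can be as expensive to repair as the tours themselves. We therefore interleave many local tours, so that together they carry the same flow as the fractional solution. The idea is that of a laminate in the calculus of variations [9]. The seams between the tours are then completed by a constant-factor algorithm, arranged so that the constant multiplies only the cost of the seams.

## 2 Optimization and Separation

Let $G=(V,A)$ be a strongly connected digraph embedded in the plane, with $n=|V|+|A|$. We are given costs $c\in\mathbb Z_+^A$ and a set $R\subseteq V$ of *terminals*, and we fix one terminal $r$. We look for a cheapest closed walk through all terminals, and denote its cost by opt. The case $R=V$ is the ATSP.

A *barrier* is a minimal cut, taken without regard to directions, with terminals on both sides. Equivalently, it is a simple cycle of the dual graph that separates two terminals. Writing $x(C)=\sum_{e\in C}x_e$, the problem is

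$$\text{(IP)}\qquad \min_{x\in\mathbb Z_+^A}\ cx$$

subject to

$$x(\delta^+(v))=x(\delta^-(v))\qquad v\in V\tag{1}$$

$$x(C)\ge 2\qquad C\text{ a barrier.}\tag{2}$$

A nonnegative solution of (1) is a *circulation*, and a feasible solution of (IP) is a *tour*. By shortening an Euler walk between terminals, we see that every tour dominates a *reduced* one, that is, a closed walk through $R$ using each arc at most $n$ times.

For a function $h$ on the faces, let $\nabla h(e)$ be its value on the left of $e$ minus its value on the right. Circulations are exactly the nonnegative vectors $\nabla h$ (see, e.g., [15]), and we call $h$ a *height* of $\nabla h$. An integer function $h$ with $\nabla h\ge0$ is the height of a tour if and only if it is constant on the faces of no barrier.

Let $U$ be a set of faces that is connected in the dual graph. Let $G_U$ be obtained by contracting all arcs that do not have both their faces in $U$. This is a plane digraph with face set $U$, whose terminals are the images of $R$. Every tour of $G$ restricts to a tour of $G_U$.

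A circulation $y$ gives each dual path $\pi$ a length $y(\pi)$. We say that $y$ is **$M$-local** if, for every ball $U$ of radius $M$ in this metric, the restriction of $y$ to $G_U$ dominates a convex combination of tours of $G_U$. A list of these combinations is a *certificate*. For $M\ge2$, an $M$-local circulation satisfies (2), because a barrier of length less than 2 lies in one ball.

We use the following known results.

* **(F1)** [26] If a circulation in a digraph with nonnegative costs enters every proper nonempty vertex set with value at least 1, then a spanning closed walk of at most 23 times its cost can be found in polynomial time.
* **(F2)** [10, 13] In an Eulerian digraph, the arcs at a vertex can be split off in pairs so that all local arc-connectivities among the other vertices are preserved.
* **(F3)** [19, 1] Given a planar graph with nonnegative edge lengths and $M>0$, we can sample in polynomial time a partition of the vertices into sets of diameter at most $M$, with distances measured in the whole graph, such that any given ball of radius $\gamma M$ is split with probability $O(\gamma)$.
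* **(F4)** [4] A $k$-outerplanar graph has treewidth, and hence branchwidth, $O(k)$.

By applying (F1) to the shortest-path distances on $R$, we fix a reduced tour $z^0$ with $cz^0\le23\,\mathrm{opt}$. The next two theorems are proved in Sections 3 and 4.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and $M\ge2$. Given a circulation $x$, we can find in polynomial time either an inequality valid for all tours and violated by $x$, or a certificate that $y=(1+\varepsilon)x+\varepsilon z^0$ is $M$-local.*

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $M=\mathrm{poly}(1/\varepsilon)$ such that every $M$-local circulation $y$ satisfies $\mathrm{opt}\le(1+\varepsilon)cy$. For fixed $\varepsilon$, given $y$ and a certificate, we can sample in polynomial time a tour of expected cost at most $(1+\varepsilon)cy$.*

Combining them in the manner of Carr, Fleischer, Leung and Phillips [5], we obtain the following

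**Theorem 3** *For every fixed $\varepsilon>0$ there is a randomized algorithm, running in expected polynomial time, which takes a strongly connected planar digraph with nonnegative integer costs and a set of terminals, and returns a closed walk through the terminals of cost at most $(1+\varepsilon)\,\mathrm{opt}$.*

**Proof** For an integer $b$, let $P_b$ be the convex hull of the reduced tours of cost at most $b$. We run the ellipsoid method for the nonemptiness of $P_b$ ([12], Theorem 6.4.1). At a query point $x$ we check $x\ge0$, (1) and $cx\le b$, and then apply Theorem 1 with the $M$ of Theorem 2. If a certificate is produced, we stop. All other answers are those of a correct separation oracle for $P_b$. Hence in polynomial time we either obtain a certificate or learn that $P_b$ is empty.

Binary search on $b$ gives a certificate for some $x$ with $cx\le\mathrm{opt}$, and then $cy\le(1+24\varepsilon)\,\mathrm{opt}$. We sample tours by Theorem 2 until one costs at most $(1+2\varepsilon)cy$. By Markov's inequality this takes $O(1/\varepsilon)$ trials in expectation. It remains to rescale $\varepsilon$. ∎

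## 3 Separation by Dynamic Programming

In Sections 3.1 and 3.2 we work in a graph $G_U$, with the restriction of $z^0$. We assume that we have a face $o$, an integer $m\ge1$, and for each face $q$ a simple dual path $\pi_q$ from $o$ to $q$ with $z^0(\pi_q)\le m$. We write $\pi_e$ for the path to the left face of $e$. Heights vanish at $o$, except that the height $h^0$ of $z^0$ is shifted to take values in $[0,2m]$.

### 3.1 Truncating a tour

We first replace a tour by $z^0$ wherever its height is large.

**Lemma 1** *Given a tour $z$ and an integer $\alpha\ge1$, we can sample a tour $z'$ whose height is at most $2\alpha+2m$ in absolute value, such that $z'\le(1+4m)z+z^0$ and*

$$\mathbb E z'_e\le\Big(1+\frac{4m}{\alpha}\Big)z_e+\frac{z(\pi_e)}{\alpha}\,z^0_e .\tag{3}$$

**Proof** Let $h$ be the height of $z$. Choose $j$ uniformly in $\{\alpha+1,\dots,2\alpha\}$ and define

$$h'=\begin{cases}j+h^0&\text{where }h\ge j,\\ h&\text{where }|h|<j,\\ -j-2m+h^0&\text{where }h\le-j.\end{cases}$$

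The three regions receive disjoint ranges of values, ordered as they are by $h$, so $z'=\nabla h'\ge0$. On a barrier that meets two regions, $h'$ is not constant. On a barrier inside one region it is not constant either, because $z$ and $z^0$ are tours.

If both faces of $e$ lie in the same outer region, then $z'_e=z^0_e$ and $z(\pi_e)>\alpha$. Otherwise $z'_e$ exceeds $z_e$ by at most $2m$ for each of the two thresholds that lies between the faces of $e$. Each threshold does so with probability at most $z_e/\alpha$, and only if $z_e\ge1$. ∎

We next do the same wherever the tour is many layers deep. For $\eta\in(0,1)$, define the affine map

$$\Theta(z)_e=(1+\eta)z_e+\eta\,(1+z(\pi_e))\,z^0_e .$$

Call a tour $z''$ *$t$-shallow* if every face is joined to $o$ by a dual path crossing at most $t$ arcs of the support of $z''+z^0$.

**Lemma 2** *There is $t=\mathrm{poly}(m/\eta)$ such that, for every tour $z$ and all prices $a\ge0$, some $t$-shallow tour $z''$ has $az''\le a\,\Theta(z)$.*

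**Proof** Put $\alpha=\lceil8m/\eta\rceil$, $\alpha'=2\alpha+2m$ and $\beta=\lceil40\alpha'(1+4m)/\eta\rceil$. Take $z'$ and $h'$ from Lemma 1. Let $s=z'+z^0$, whose height $h_s$ satisfies $|h_s|\le2\alpha'$, and let $D$ be the $s$-distance from $o$. Since $|\nabla D|\le s$, we have $0\le\nabla(h_s+D)\le2s$.

Choose $j$ uniformly in $\{\beta+1,\dots,2\beta\}$ and let $P$ be the set of faces where $h_s+D\ge j$. Define $h''=\alpha'+1+h^0$ on $P$ and $h''=h'$ elsewhere. An arc with exactly one face in $P$ has that face on its left. So, as in Lemma 1, $z''=\nabla h''$ is a tour.

The arc $e$ has exactly one face in $P$ with probability at most $2s_e/\beta$, and then $z''_e\le4\alpha'$. If it has both faces in $P$, then $z''_e=z^0_e$ and $s(\pi_e)\ge\beta-2\alpha'\ge\beta/2$. Hence, given $z'$,

$$\mathbb E z''_e\le z'_e+\frac{8\alpha'}{\beta}s_e+\frac{2s(\pi_e)}{\beta}z^0_e .$$

Using (3), $s\le(1+4m)z+2z^0$ and $z^0(\pi_e)\le m$, we get $\mathbb Ez''\le\Theta(z)$. Some outcome therefore has the required price.

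Every arc in the support of $z''+z^0$ has $s_e\ge1$, and every face outside $P$ has $D\le3\beta$. From a face $q\in P$, follow $\pi_q$ backwards until it leaves $P$. This crosses at most $m+1$ arcs of the support. So $t=3\beta+m+1$ suffices. ∎

### 3.2 The dynamic program

The support of a shallow tour is unknown, but it has small branchwidth even after $z^0$ is added. As in Klein and Marx [18] and Marx, Pilipczuk and Pilipczuk [21], the known tour then limits the sets of terminals that must be considered.

**Lemma 3** *For fixed $t$ and given $a\ge0$, we can find in polynomial time a reduced tour whose price is at most that of every $t$-shallow tour.*

**Proof** We may assume that there are at least two terminals. Replace each vertex by a small directed cycle of price zero, with one vertex for each incident arc end, and keep one terminal on the cycle of each terminal. The maximum degree is now 3, and tours of the two graphs correspond with equal prices. Let $\Gamma_0$ be the connected subgraph formed by the support of $z^0$ and the cycles it meets.

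Consider a $t$-shallow tour, and let $z$ be a reduced tour dominated by its lift. The graph $\Gamma=\Gamma_0\cup\operatorname{supp}z$ is $O(t)$-outerplanar, so by (F4) it has a branch decomposition of width $k=O(t)$.

Let $\mathcal T$ be the family of terminal sets obtained as follows. Choose a set $X$ of at most $k$ vertices, and take some terminals of $X$ together with all terminals in some of the components of $\Gamma_0-X$. There are at most $3k+1$ components, so $\mathcal T$ has polynomial size.

A *state* $(X,b,\mathcal P,T)$ consists of a set $X\ni r$ of at most $k+1$ vertices, a vector $b\in\mathbb Z^X$ with entries of absolute value $O(n)$, a partition $\mathcal P$ of $X$, and a set $T\in\mathcal T$. A multiset of arcs *realizes* the state if

* it has imbalance $b$ on $X$ and is balanced elsewhere;
* it connects the vertices within each class of $\mathcal P$;
* it connects each terminal of $T$ to $X$.

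We initialize the table with up to $O(n)$ copies of a single arc. Two states may be combined into a third, adding their prices, when $b=b_1+b_2$, every class of the join of $\mathcal P_1$ and $\mathcal P_2$ meets $X$, the partition $\mathcal P$ is the restriction of this join to $X$, and $T\subseteq T_1\cup T_2\cup X_1\cup X_2$. In that case the sum of two realizations is a realization. We apply all combinations for $O(n)$ rounds, keeping the cheapest realization of each state. Any realization of $(\{r\},0,\{\{r\}\},R)$ is a tour.

It remains to see that $z$ is among the candidates. For a node of the rooted branch decomposition, consider the arcs of $z$ below it. Let $X$ consist of $r$ and the vertices of the middle set that these arcs touch, and let $T$ be the terminals that they touch. A terminal outside the middle set belongs to $T$ exactly when all its arcs in $\Gamma$ are below the node, so $T\in\mathcal T$. Every component of these arcs meets $X$, because $z$ is connected and contains $r$. These states, with their true imbalances and partitions, combine according to the rule. ∎

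### 3.3 The violated inequality

**Proof of Theorem 1** Consider each ball $U$ of $y$-radius $M$, with center $o$ and shortest paths $\pi_q$. We have $x(\pi_q)\le M$ and $z^0(\pi_q)\le m:=\lceil M/\varepsilon\rceil$. With $\eta=\varepsilon/(M+1)$, it follows that $\Theta(x)\le y$ on $G_U$.

For $a\ge0$, let $z(a)$ be the tour of $G_U$ found by Lemma 3. By Lemma 2, the inequality

$$a\,\Theta(z)\ge a\,z(a)\tag{4}$$

holds for all tours $z$ of $G$. If $a\,z(a)>ay$, then $x$ violates it.

Following Carr and Vempala [7], we apply the ellipsoid method to the system, in the variables $(a,b)$,

$$a\ge0,\qquad ay\le b-1,\qquad az\ge b\quad\text{for all reduced tours }z\text{ of }G_U .$$

At a point satisfying the first two conditions we compute $z(a)$. Either $a\,z(a)>ay$ and we return (4), or $z(a)$ gives a violated constraint of the system. If we never return (4), we end with polynomially many constraints that have no common solution ([12], Section 6.5). By Farkas' lemma, $y$ dominates a convex combination of the tours occurring in them, which we find by Linear Programming. ∎

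## 4 Rounding

From now on, the constants in $O(\cdot)$ are absolute.

### 4.1 Completing a partial solution

The following lemma holds in arbitrary digraphs. Its proof uses the laminar reduction of [25, 26] and the merging procedure of Svensson [24]. We give the details because we need the large factor to apply only to a designated set of arcs. A related statement with a logarithmic factor is due to Friggstad [11].

**Lemma 4** *Consider a digraph with costs $c\ge0$, a proper subset $W$ of its vertices, and $R'\subseteq W$. Partition its arcs into $A_1$ and $A_2$, so that $A_2$ contains all arcs with an end in $W$, and let $c_i$ be the restriction of $c$ to $A_i$. Let $f$ be a rational circulation with $f(\delta^-(S))\ge1$ for all $S\subseteq W$ meeting $R'$. Let $l$ be an integer vector on $A_1$ with $0\le l\le f$. For $0<\lambda\le1$, we can find in polynomial time an integer circulation $z$, with $z\ge l$ on $A_1$, which connects every vertex of $R'$ to a vertex outside $W$ and satisfies*

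$$cz\le(1+O(\lambda))\,cf+O(1/\lambda)\,c_2f .$$

**Proof** *Step 1: removing non-terminals.* Delete $W\setminus R'$, and let $A_2$ consist of one arc for each shortest $A_2$-path between two remaining vertices. The hypotheses still hold, with no increase in $c_2f$. To see this, contract the complement of $W$, scale $f$ to an Eulerian multigraph, and apply (F2). So we may assume $W=R'$.

*Step 2: node weights.* Let $f'$ minimize $\lambda c_1f'+c_2f'$ over the circulations with $f'\ge l$ on $A_1$ and $f'(\delta^-(S))\ge1$ for $\emptyset\ne S\subseteq W$. Take an optimal dual solution, with vertex potentials and multipliers $u_S\ge0$. By uncrossing, which takes polynomial time (see [25]), the sets with $u_S>0$ form a laminar family $\mathcal L$. We have

$$cf'\le c_1f+c_2f/\lambda,\qquad \sum_Su_S\le\lambda c_1f+c_2f.\tag{5}$$

Keep only the support of $f'$. Let $\bar c$ be $c$ reduced by the potentials, so that $c$ and $\bar c$ agree on circulations. By complementary slackness, each $S\in\mathcal L$ has inflow exactly 1, and for $e\in A_2$ the value $\bar c_e$ is the sum of $u_S$ over the sets that $e$ enters. In particular $\bar c_1f'\le cf'$.

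A source strong component of $S\in\mathcal L$ has inflow at least 1, so it is entered by exactly the same arcs as $S$. Replacing each $S$ by this component keeps the family laminar. We may thus assume that its members are strongly connected.

For a maximal $S\in\mathcal L$, put $\omega(S)=\sum_{T\subseteq S}u_T$. Any two vertices of $S$ are joined by a path in $S$ that enters each member of $\mathcal L$ at most once: working from large members to small ones, reroute the path inside a member between its first and last visits. Such a path has reduced cost at most $\omega(S)$.

Take the flow inside $S$ and close it by sending one unit along such paths from the exits to the entries. This gives a circulation of cost at most $2\omega(S)$. For $\emptyset\ne T\subsetneq S$, the inflows of $T$ and $S\setminus T$ add up to at least 2, of which only 1 comes from outside $S$. Twice this circulation therefore satisfies the hypothesis of (F1), and $S$ has a spanning closed walk of cost $O(\omega(S))$.

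We buy these walks, contract each maximal $S$ to a node of weight $\omega(S)$, and give weight 0 to the other nodes of $W$. Define the *load* of an integer circulation as the sum, over $W$, of weight times indegree. A passage through a contracted node can be expanded at reduced cost $O(\omega(S))$. By (5), it now suffices to find an integer circulation $z\ge l$ which connects all of $W$ to its complement, has $\bar c_1z\le\bar c_1f'$, and has load $O(\omega(W))$. By scaling and rounding up, we may assume that the weights are integers with $\omega(W)\le2|W|$.

*Step 3: covers.* Suppose that $W$ is partitioned into strongly connected sets $K$. We construct an integer circulation $F\ge l$ which enters each $K$, has $\bar c_1F\le\bar c_1f'$, and has indegree at most 2 at each node of positive weight. We call it a *cover*.

For each $K$, remove the fraction $1/f'(\delta^-(K))$ of the flow on the arcs inside $K$. Reattach the same fraction of each arc entering or leaving $K$ to a new node. The result is a circulation with throughput exactly 1 at the new nodes and at most 1 at the nodes of positive weight. By flow integrality we can round it, keeping these conditions and the bounds $l$, without increasing its $\bar c_1$-cost. Finally, return the two arcs at each new node to their original ends, and join these ends by a simple path in $K$. Components of $F$ that lie inside a single $K$ are discarded.

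*Step 4: merging.* We maintain a partition $H_1,\dots,H_k$ of $W$, with $\omega(H_1)\ge\dots\ge\omega(H_k)$, in which each $H_i$ is spanned by a closed walk of load at most $8\omega(H_i)$. At first the parts are singletons. Let $H_0$ be the complement of $W$, regarded as connected. The *rank* of a subgraph is the least $i$ such that it meets $H_i$. Let $C$ be the sum of the closed walks, and proceed as follows.

1. Find a cover $F$ for the components of $C$ on $W$, and set $X=0$.
2. Let $Z$ be the component of $C+F+X$ with the largest rank $i$. If $i=0$, output $C+F+X$.
3. If a simple cycle in $W$ of weight at most $8\omega(H_i)$ meets both $Z$ and its complement, add it to $X$, mark it with $i$, and go to 2.
4. Otherwise add to $C$ the parts of $F$ and $X$ that lie in $Z$, and go to 1.

Item 3 is a shortest path computation. Item 4 decreases the number of components of $C$, since $F$ enters each of them. So the procedure is polynomial. Its output contains only one cover in full, and everything else lies in $W$, so only the load remains to be checked. Suppose first that

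$(\ast)$ for each cover found and each $i\ge1$, its components of rank $i$ have total weight at most $8\omega(H_i)$.

A cycle marked $i$ joins $H_i$ to a component of smaller rank. Hence at most one cycle with each mark is kept, and the kept cycles have load at most $8\omega(W)$.

Next, suppose that item 4 keeps a component of $F$ of rank $i$. Then $H_i\subseteq Z$, the rank of $Z$ is at most $i$, and so no cycle in $W$ of weight at most $8\omega(H_i)$ leaves $Z$. From then on $Z$ is connected in $C$. A component of rank $i$ of a later cover would have to leave $Z$, and by $(\ast)$ it would contain such a cycle. Thus components of rank $i$ are kept in at most one round, and all kept components have load at most $16\omega(W)$. With the initial walks and the last cover, the total load is at most $34\omega(W)$.

*Step 5: restarting.* Suppose that $(\ast)$ fails for $i$, and let $Z$ now be the vertex set of the components of rank $i$. Each of them meets $H_i$, and $\omega(Z)>8\omega(H_i)$. Divide the other parts meeting $Z$ greedily into two groups, each containing weight at most $\omega(Z)/2+\omega(H_i)$ of $Z$. Let $J$ consist of $H_i$ and the group of larger total weight. The parts in $J$ contain weight at most $\frac34\omega(Z)$ of $Z$.

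The union $H^*$ of $Z$ and the parts in $J$ is therefore spanned by a closed walk of load at most

$$2\omega(Z)+8\sum_{H\in J}\omega(H)\le8\omega(H^*).$$

Make $H^*$ a part, and break what is left of the other group into singletons. The parts that disappear have total weight at most $2\omega(H^*)$, and each weighs at most $\omega(H_i)<\omega(H^*)/8$. So the integer $\sum_j\omega(H_j)^2$ increases. We restart Step 4, and this happens at most $4|W|^2$ times. ∎

### 4.2 Interleaving the local tours

Let $\gamma$ be small, with $1/\gamma$ an integer, and put $\kappa=8/\gamma^2$ and $N=4\kappa^2/\gamma^5$. Section 4.3 will specify an integer $K=\mathrm{poly}(1/\gamma)$ that does not depend on $M$. Define

$$K_1=4K\Big(\frac2\gamma+1\Big),\quad L=\frac{2(N+2)^2K_1}{\gamma},\quad \rho=L+K_1,\quad Q=\frac{N^3(4\rho+1)}{\gamma},\quad M=\frac{2((N+1)Q+3\rho)}{\gamma^2}.$$

Let $y$ be $M$-local, and let $w=(1+4\gamma)(y+\gamma z^0)$, with height $h_w$. Note that $(1-\gamma)w\ge y$ satisfies (2).

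By (F3), partition the faces into *clusters* of $w$-diameter at most $M$. Let $d(q)$ be the $w$-distance from $q$ to the other clusters, or $M$ if this is smaller. Then $|\nabla d|\le w$, and $d(q)<3\gamma M$ with probability $O(\gamma)$. Call an arc *internal* if its two faces lie in the same cluster.

Each cluster lies in a ball $U$ of $w$-radius $M$. This ball is contained in the $y$-ball with the same center, so $y$ dominates the mean of a random tour of $G_U$. Apply Lemma 1 to this tour, with shortest $w$-paths, $m=M/\gamma$ and $\alpha=M/\gamma^2$. By (3), the result has mean at most $w$. Its height is at most $4M/\gamma^2$ in absolute value.

For each cluster, draw $N$ independent copies $z^1,\dots,z^N$, with heights $h^1,\dots,h^N$. On the cluster put

$$\Delta_i=h^i-\mathbb Eh^i,\qquad g_i=h_w+\Delta_i .$$

Then $|\Delta_i|\le\kappa M$. Given the partition, on internal arcs we have

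$$\nabla g_i\ge z^i,\qquad\mathbb E\nabla g_i=w.\tag{6}$$

We also define

$$\tau=\gamma\max(d-2\gamma M,0),\qquad g_+=h_w+\tau,\qquad g_-=h_w-\tau+L,$$

so that $(1-\gamma)w\le\nabla g_\pm\le(1+\gamma)w$. Write $g=(g_1,\dots,g_N,g_+,g_-)$.

The interleaving is done by the function

$$\Phi(t)=\max\Big\{\min_i(t_i+Qk_i)\ :\ k\in\mathbb Z^N,\ \textstyle\sum_ik_i=0\Big\}.$$

It is continuous and nondecreasing, and its value always has the form $t_i+Qk_i$. Let $\bar t$ be the average of the $t_i$. Since $k$ can be chosen to bring all $t_i+Qk_i$ within $Q$ of each other, $\bar t-Q\le\Phi(t)\le\bar t$. Adding a constant to all coordinates adds it to $\Phi$, and it follows that $\Phi(t)-\bar t$ has period $NQ$ in each coordinate.

Choose $\theta$ uniformly in $\{0,\dots,NQ-1\}^N$, and define

$$\Psi(t)=\min\big\{t_+,\ \max\{t_-,\ \Phi(t_1+\theta_1,\dots,t_N+\theta_N)\}\big\}.$$

Let $\bar\Psi(t)$ be the average of $\Psi(t+\sigma)$ over $\sigma\in[0,L]^{N+2}$. We set

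$$H(q)=\bar\Psi(g(q)),\qquad f=(1+\gamma)\nabla H .$$

The values $H(q)$ are rational and can be computed exactly, by integrating a piecewise linear function in fixed dimension.

Call a face $q$ *safe* if

* (a) $d(q)\ge3\gamma M$;
* (b) $\big|\frac1N\sum_i\Delta_i(q)\big|\le\gamma^2M/2$;
* (c) for all $i\ne j$, the number $g_i(q)+\theta_i-g_j(q)-\theta_j$ is at distance more than $2\rho$ from $Q\mathbb Z$.

An arc is safe if both its faces are. Let $I_e$ be the indicator that $e$ is unsafe.

**Lemma 5** *The vector $f$ is a circulation, with $\mathbb Ef_e\le(1+O(\gamma))w_e$ and $\mathbb E[f_eI_e]\le O(\gamma)w_e$. If $q$ is safe, there is an $i\le N$ such that $\Psi(t)-t_i$ is constant on the cube $\|t-g(q)\|_\infty\le\rho$.*

**Proof** Let $q$ be safe. By (a), $\tau(q)\ge\gamma^2M$. By (b) and the choice of $M$, the term $\Phi$ lies between $t_-$ and $t_+$ throughout the cube, so $\Psi$ equals this term. By (c), no two of the functions $t_i+\theta_i+Qk_i$ agree anywhere in the cube. By continuity, $\Phi$ coincides with a single one of them. This proves the last assertion.

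Where $\tau=0$ we have $H=h_w+L/2$. Elsewhere $|H-h_w-L/2|\le\tau+L\le\gamma d$. On an arc $e$ that is not internal, both faces have $d\le w_e$, so $|\nabla H(e)-w_e|\le2\gamma w_e$. On an internal arc all coordinates of $\nabla g$ are nonnegative, and $\Psi$ is nondecreasing. Hence $f\ge0$.

Let $H'$ be defined like $H$, with the term $\Phi$ in place of $\Psi$. On an internal arc,

$$\nabla H(e)\le\nabla H'(e)+2w_eI_e,\qquad 0\le\nabla H'(e)\le\sum_{i\le N}\nabla g_i(e).$$

Each $\theta_i+\sigma_i$ is uniform modulo $NQ$. By periodicity, the mean of $\nabla H'(e)$ over $\theta$ is therefore $\frac1N\sum_i\nabla g_i(e)$, whose expectation is $w_e$ by (6).

It remains to show that, at a given face of $e$, each of (a), (b), (c) fails with probability $O(\gamma)$, and that its failure contributes $O(\gamma)w_e$ to the expectation of $\nabla H'(e)$ for internal $e$.

For (a), this holds because the event depends only on the partition. Event (b) does not depend on $\theta$. Given the partition and any one sample $z^i$, the average of the $\Delta_j(q)$ has second moment at most $\kappa^2M^2/N$. So (b) fails with conditional probability at most $4\kappa^2/(N\gamma^4)=\gamma$, and we apply this to each term $\nabla g_i(e)/N$. Finally, given all samples, (c) fails with probability at most $N^2(4\rho+1)/Q=\gamma/N$, and we use the bound $\nabla H'(e)\le\sum_i\nabla g_i(e)$. ∎

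### 4.3 A cheap backbone

We now cut the plane into cells, on each of which $H$ and the $g_i$ vary little, using directed cycles of small total cost.

To obtain functions that behave well across clusters, let $\tilde g_i$ be $h_w$ plus the median of $-\kappa d/\gamma$, $\Delta_i$ and $\kappa d/\gamma$. It equals $g_i$ wherever $d\ge\gamma M$. We have $\nabla\tilde g_i\ge-2\kappa w/\gamma$ and $\mathbb E\nabla\tilde g_i\le(2+2\kappa/\gamma)w$. Hence

$$s=\sum_{i\le N}\big(\nabla\tilde g_i+4\kappa w/\gamma\big)$$

is a circulation with $\mathbb Es\le N(2+6\kappa/\gamma)w$. It dominates $|\nabla u|$ for each of the $N+3$ functions $u\in\{0,\tilde g_1,\dots,\tilde g_N,h_w,d\}$.

Let $h_s$ and $h_f$ be heights of $s$ and $f$. Choose $\xi$ uniformly in $[0,1)$, where only polynomially many subintervals need to be distinguished, and put

$$Y_1=\nabla\lfloor\gamma h_f+\xi\rfloor,\qquad Y_2=\sum_u\nabla\big\lfloor(h_s+u)/K+\xi\big\rfloor,\qquad Y=Y_1+Y_2 .$$

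These are integer circulations. The mean of $Y_1$ over $\xi$ is $\gamma f$. We take $K=2(N+3)N(2+6\kappa/\gamma)/\gamma^2$, so that $\mathbb EY_2\le\gamma^2w$. With $Y^+_e=(1+I_e/\gamma)Y_e$, Lemma 5 gives

$$\mathbb E\,cY^+\le O(\gamma)\,cw.\tag{7}$$

A *cell* is a component of the dual graph after deleting the arcs in the support of $Y$. Each remaining arc belongs to one cell. A cell is *good* if it lies in one cluster and $H-g_i$ is constant on it for some $i\le N$. Otherwise it is *bad*. By (6), $f\ge z^i$ on the arcs of a good cell.

**Lemma 6** *(i) The height $h_f$ varies by at most $1/\gamma$ on each cell. (ii) Every cell within $Y$-distance $2/\gamma$ of a safe face is good. (iii) Every barrier $C$ inside a cell has $f(C)\ge2$.*

**Proof** Part (i) follows from the definition of $Y_1$.

Along a dual path of $Y$-length at most $2/\gamma$, each $h_s+u$ changes by at most $K(2/\gamma+1)$, and so each $u$ changes by at most $K_1/2<\gamma M$. Suppose that the path starts at a face $q$ with $d(q)>2\gamma M$. Then $d>\gamma M$ along it. It cannot change cluster, since the arc crossed would have $\nabla h_w(e)=w_e>\gamma M$. Therefore $\tilde g_i=g_i$ along the path, and its last face $q'$ satisfies

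$$\|g(q')-g(q)\|_\infty\le K_1.\tag{8}$$

As $\rho=L+K_1$, part (ii) follows from (8) and Lemma 5.

For (iii), suppose first that $d\le2\gamma M$ on the whole cell. Then $f=(1+\gamma)w$ on its arcs, and we are done. Otherwise the cell lies in one cluster, and (8) holds for some fixed $q$ and all $q'$ in the cell.

Almost everywhere, $\Psi$ is locally one coordinate plus a constant. So the partial derivatives $\mu_j$ of $\bar\Psi$ are nonnegative and sum to 1. Comparing two translates of the cube $[0,L]^{N+2}$ gives $|\mu_j(t)-\mu_j(t')|\le\|t-t'\|_1/L$. By integrating along a segment, we get on every arc of the cell

$$\nabla H\ge\sum_j\max\Big(\mu_j(g(q))-\frac{(N+2)K_1}{L},\,0\Big)\nabla g_j .$$

The coefficients add up to at least $1-\gamma/2$, and each of the $N+2$ vectors $\nabla g_j$ has value at least 2 on $C$. Hence $f(C)\ge2(1+\gamma)(1-\gamma/2)\ge2$. ∎

### 4.4 The bad cells

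**Proof of Theorem 2** Consider the plane graph formed by the support of $Y$ and the vertex $r$. Its faces correspond to the cells. The incidence graph between its components and its faces is a tree, which we root at the component of $r$. Each cell $\Omega$ thus has one parent component and possibly several child components. For an incident component $B$, the *hole* of $B$ is $B$ together with the part of $G$ that $B$ separates from $\Omega$. Holes are connected, and $G_\Omega$ arises by contracting them.

Lemma 4 connects terminals to the complement of $W$, but we also need to connect the children of a bad cell to its parent. We therefore modify the graph. For every bad cell $\Omega$ and each child $B$, create a copy $B'$ of $B$, and move to $B'$ the ends on $B$ of the arcs of $\Omega$. For $v\in B$, let $b(v)$ be the net $f$-inflow through the ends moved from $v$. These numbers sum to zero, because the net flow into the hole is zero. The copy of $v$ now has excess $b(v)$, and $v$ has excess $-b(v)$.

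*Claim: both excesses can be routed within the capacities $Y^+$, on $B'$ and on $B$ respectively.*

By Gale's theorem, and since every cut is a disjoint union of minimal cuts, it suffices to show that a minimal cut $\delta(S)$ of $B$ has capacity at least $|b(S)|$ in each direction. The boundary walk of $B$ along $\Omega$ contains either no arc or two arcs of this cut. In the first case $b(S)=0$.

In the second case, the moved ends that lie in $S$ are consecutive along the walk. So $b(S)$ is the difference of two values of $h_f$ on $\Omega$, and $|b(S)|\le1/\gamma$ by Lemma 6(i). The circulation $Y$ has the same positive value in both directions of the cut. If this value is at least $1/\gamma$, we are done. If not, the cut is traced by a closed dual walk through $\Omega$ of $Y$-length less than $2/\gamma$. Since $\Omega$ is bad, Lemma 6(ii) shows that all arcs of the cut are unsafe, and the capacity is again at least $1/\gamma$. This proves the claim.

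Add these flows to $f$, and add one more copy of $Y$ on each $B'$. This gives a circulation $\hat f$ in the modified graph. We apply Lemma 4 with $\lambda$ of order $\sqrt\gamma$ and the following data.

* $W$ consists of the vertices of the copies, and of the vertices in bad cells other than $r$ and those on $Y$.
* $R'$ consists of the original terminals in $W$, and of one vertex of each $B'$ whose hole contains a terminal.
* $A_2$ consists of the arcs of the bad cells and of the copies.
* $l$ equals the appropriate $z^i$ on each good cell, and 0 elsewhere.

To check the hypothesis, let $S\subseteq W$ meet $R'$. The parts of $W$ belonging to different cells are not adjacent, so we may assume that $S$ belongs to one cell $\Omega$. If $S$ splits some $B'$, the copy of $Y$ enters it. Otherwise $S$ defines a cut of $G_\Omega$ separating a terminal from $r$. This cut contains a barrier, so $S$ has inflow at least 1 by Lemma 6(iii).

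Take the circulation given by Lemma 4, identify each $B'$ with $B$, and add $Y$. We show that the result $z$ crosses every barrier. A barrier containing an arc of $Y$ is crossed, and any other barrier lies in one cell. If that cell is good, the barrier is crossed by the local tour $z^i=l$. If it is bad, the side away from $r$ contains the image of a vertex of $R'$ belonging to that cell. This vertex is connected to the complement of $W$, and the first vertex of the complement reached lies on the parent component, which is on the side of $r$. Hence $z$ is a tour.

Each component is copied at most once, and all arcs of bad cells are unsafe by Lemma 6(ii). Therefore

$$c\hat f\le cf+3cY^+,\qquad c_2\hat f\le\sum_ec_ef_eI_e+2cY^+ .$$

By Lemma 4, Lemma 5 and (7),

$$\mathrm{opt}\le\mathbb E\,cz\le(1+O(\sqrt\gamma))\,cw\le(1+O(\sqrt\gamma))(cy+23\gamma\,\mathrm{opt}).$$

For small $\gamma$ this implies $\mathrm{opt}\le2cy$, and so $\mathbb E\,cz\le(1+O(\sqrt\gamma))cy$. Taking $\gamma$ to be a small multiple of $\varepsilon^2$ gives the theorem, with $M=\mathrm{poly}(1/\varepsilon)$. ∎

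## 5 Conclusions

We have shown that, on a planar digraph, a fractional solution that is locally a mixture of tours costs almost as much as an optimal tour. Together with separation by dynamic programming, this gives a randomized approximation scheme for the planar ATSP, for any set of terminals and without any bound on the asymmetry of the costs.

The result has two limitations. The exponent of the running time is a large polynomial in $1/\varepsilon$, so the scheme is of theoretical interest only. Moreover, the balls on which we separate depend on the current solution, and so we do not obtain one compact formulation in the sense of [6]. We do not know whether a polynomial-size relaxation that does not depend on the costs can achieve the same bound. We also leave open the extension to graphs of bounded genus, where a circulation need not have a height.
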